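# Near-Optimal Data Valuation by Branching Group Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

*"How many models must be trained to pay every data contributor fairly?"* For the Shapley value of $N$ contributors, the best general guarantee so far is $O(N/\epsilon^2)$ utility evaluations for $\ell_2$ error $\epsilon$. This becomes quadratic in $N$ once the payments must be accurate in $\ell_1$. We show that the cost is governed instead by $V$, the expected total variation of the learning curve. For every bounded black-box utility, we give an unbiased estimator of all $N$ values that uses at most $5+6V$ evaluations in expectation. Its variance bound is that of a full permutation pass, up to a factor $O(\log^2N)$. If $V\le v$ with $v\ge1$, then $\tilde O(v^2/\epsilon^2)$ evaluations give $\ell_2$ error $\epsilon$, and $\tilde O(N/\epsilon^2)$ give $\ell_1$ error $\epsilon v$. No monotonicity, sparsity or smoothness is assumed. For $v\le\sqrt N$ we prove that both rates are optimal up to logarithmic factors. For large $N$, the $\ell_2$ complexity is exactly $\Theta(v^2\epsilon^{-2}\log N)$.

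## 1 Introduction

A model trained on pooled data earns revenue that must be shared among the owners of the data. Jia et al. [1] and Ghorbani and Zou [2] proposed sharing it by the Shapley value (SV) [3], with the utility of a set of owners defined as the quality of the model trained on their data. The obstacle is cost, since each utility evaluation is a training run.

Jia et al. reduced the number of evaluations needed for a fixed $\ell_2$ error from $O(N^2\log N)$ to $O(N\log^2N)$, and later work removed the logarithms [4, 5]. But a typical share is of order $1/N$, so a fixed $\ell_2$ error says little about individual payments. To control the total amount misallocated, which is the $\ell_1$ error, these bounds ask for order $N^2$ evaluations.

Learning algorithms have structure that these bounds ignore. Add the data in random order and record the utility after each point. For many learners the total up-and-down movement of this curve has expectation $V=O(\log N)$, although the curve is not monotone and single steps can be large. One would like to pay only for the steps that matter. The difficulty is that their positions are unknown, and that gains and losses cancel when points are tested in groups. This paper overcomes that difficulty for every bounded utility.

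**Table 1: Number of evaluations at constant confidence.** Here $V\le v$ and $v\ge1$, and constant factors are omitted. The lower bounds are for $v\le\sqrt N$.

| | Technique | $\ell_2$ error $\epsilon$ | $\ell_1$ error $\epsilon v$ |
|---|---|---|---|
| **Existing** | Permutation sampling (Section 4.1) | $Nv/\epsilon^2$ | $N^2/(v\epsilon^2)$ |
| | Non-adaptive sampling [5] | $N/\epsilon^2$ | $N^2/(v^2\epsilon^2)$ |
| **New** | Branching tests (Theorem 4) | $v^2\epsilon^{-2}\log^2N$ | $N\epsilon^{-2}\log^2N$ |
| | With hashing (Theorem 5) | $v^2\epsilon^{-2}(\log N+\log^2(2v/\epsilon))$ | – |
| | Lower bound (Theorem 6) | $v^2\epsilon^{-2}\log(2+N\epsilon^2/v^2)$ | $N/\epsilon^2$ |

**Theoretical Contribution.** We give an adaptive group testing procedure that samples marginal contributions at a rate exactly proportional to their magnitude. After a positive test, it continues the search from *both* training sets that were compared. This rule compensates exactly for everything that negative tests miss. Together with our lower bounds and [5], it determines the $\ell_2$ complexity of SV estimation as $\min\{v^2,N\}/\epsilon^2$, up to logarithmic factors.

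**Practical Contribution.** The main algorithm knows neither the learner nor $V$. We show that $V$ is bounded or logarithmic for monotone and submodular utilities, stable learners, nearest-neighbor rules, and hard-margin support vector machines of fixed dimension. One black-box method thus computes accurate payments for all of them from a nearly linear number of evaluations. The guarantees are theoretical, and we report no experiments.

## 2 Related Work

Permutation sampling was analyzed by Castro et al. [6]. The group testing estimator of [1], refined in [7], draws its tests non-adaptively. The best general bound we know is $O(N\epsilon^{-2}\log(1/\delta))$, by Li, Yu and Low [5]. Regression estimators [8, 9, 10] do better when the utility is close to an additive or learned surrogate, a condition incomparable with small $V$. Adaptive Bayesian designs are studied in [11], and lower bounds for exact computation in [12].

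Lin et al. [13] obtain logarithmic dependence on $N$ at fixed $\ell_2$ accuracy, for monotone utilities with sparse values. Sparse recovery alone does not explain our rate. The SV has $\ell_1$ norm at most $V$, and thresholding a coordinatewise estimate then gives a bound of about $V^2/\epsilon^4$ evaluations. At $\epsilon\approx V/\sqrt N$ this is again $N^2/V^2$. Other fast methods use knowledge of the learner, such as its neighbor sets [14, 15].

Several of our ingredients come from elsewhere. Testing a block by redrawing it, the subadditivity of that test, random partitions, and binary search between two inputs are standard in junta testing [16, 17]. Bao, De and Kannan [18] use block tests to test for large influences. They also estimate the largest influence with a number of queries polynomial in the total influence. Recursive group screening goes back at least to sequential bifurcation [19], which needs the signs of the effects. Branching of promising samples is classical in rare-event simulation [20].

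Rubinfeld and Vasilyan [21], building on [22], sample influential edges of a *monotone* Boolean function by binary search. For general functions, even estimating the total influence can take $\Omega(N)$ queries [22]. This does not conflict with our result, because our samples for different users may be strongly correlated. To our knowledge, the two-sided recursion and Lemmas 1 and 2 are new.

## 3 Problem Formulation

Let $I=\{1,\dots,N\}$ be the users, with $N\ge3$. The utility $U:2^I\to[0,1]$ is available only through evaluations. Write
$$\Delta_iU(S)=U(S\cup\{i\})-U(S\setminus\{i\}).$$
The SV $s_i$ is the mean of $\Delta_iU$ on the predecessors of $i$ in a uniformly random order. Let $a_i$ be the mean of $|\Delta_iU|$ under the same law, so that $|s_i|\le a_i\le1$.

Let $\mu_p$ be the law of a set containing each user independently with probability $p$, and let $\mathbb E_p$ be its expectation. Generating the order from independent uniform arrival times gives Owen's formula [23]:
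$$s_i=\int_0^1\mathbb E_p[\Delta_iU]\,dp,\qquad a_i=\int_0^1\mathbb E_p|\Delta_iU|\,dp. \tag{1}$$

The **variation** of $U$ is
$$V=\sum_{i\in I}a_i=\mathbb E\sum_{t=1}^N|U(S_t)-U(S_{t-1})|, \tag{2}$$
where $S_t$ consists of the first $t$ users in a random order. It is an average-case version of the variation norm of Aumann and Shapley [24].

Throughout, $v$ is any number with $v\ge\max\{1,V\}$, and $\epsilon,\delta\in(0,1)$. An estimate $\hat s$ is an $(\epsilon,\delta)$-approximation if $\|\hat s-s\|_2\le\epsilon$ with probability at least $1-\delta$. Unspecified constants are universal.

## 4 Efficient SV Estimation

All proofs are in the appendices.

### 4.1 Baseline: Permutation Sampling

One pass through a random order costs $N+1$ evaluations. It gives an unbiased estimate of each $s_i$ with variance at most $a_i$. Hence $O(Nv/\epsilon^2)$ evaluations give $\ell_2$ error $\epsilon$ with constant probability.

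Suppose instead that we knew $U$ and could draw a pair $(i,S)$ from any importance sampling distribution. By Cauchy–Schwarz, the resulting estimate of $s$ has second moment at least $V^2$. Equality holds when each pair is drawn in proportion to its Shapley weight times $|\Delta_iU(S)|$. Our goal is to match this ideal sampler without knowing $U$.

### 4.2 Branching Group Tests

We first treat a function $f:2^I\to\{0,1\}$ at a fixed $p\in(0,1)$. Halve $I$ repeatedly to obtain a binary tree of *blocks*, with depth $d=\lceil\log_2N\rceil$ and singleton leaves.

To *test* a block $C$ at a set $S$, redraw the memberships of the users in $C$ independently with probability $p$, and call the result $S'$. The test is *positive* if $f(S')\ne f(S)$. Let $P_C(S,S')$ be the probability of this transition. A *fresh* test is one with $S\sim\mu_p$, and $\kappa(C)$ is the probability that a fresh test of $C$ is positive.

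**Algorithm 1: Split$(S,B)$.** The value $f(S)$ is already known.

```
for each of the two children C of B:
    test C at S, obtaining S'          (one evaluation)
    if f(S') ≠ f(S):
        if C is a leaf:  report (C, S, S')
        else:            Split(S, C);  Split(S', C)
```

A *search* draws $S\sim\mu_p$, evaluates $f(S)$, and calls Split$(S,I)$.

A search abandons a branch after one negative test, yet it loses nothing on average. To see why, fix the memberships outside $C$ and let $\phi$ be the conditional probability that $f=1$. Sets with $f=1$ are passed on to Split$(\cdot,C)$ at relative rate $2(1-\phi)$, and sets with $f=0$ at relative rate $2\phi$. A positive test one level down involves one set of each kind and can be started from either. It therefore depends only on the sum of the two rates, in which $\phi$ cancels.

**Lemma 1.** *Let $C$ be a non-root block, and let $x,y\subseteq I$ satisfy $f(x)\neq f(y)$. In a search, the expected number of tests of $C$ that compare $x$ and $y$, in either order, is $2\mu_p(x)P_C(x,y)$. This is the same as for one fresh test. In particular, the expected number of positive tests of $C$ is $\kappa(C)$.*

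The number of calls on a block can double at every level. The next lemma shows that this does not inflate the variance or the cost by more than a factor of the depth.

**Lemma 2.** *In a search, the number $Z$ of reports at any given leaf satisfies $\mathbb EZ^2\le d\,\mathbb EZ$. The expected number of evaluations is at most*
$$3+8(d-1)\,p(1-p)\sum_{i\in I}\mathbb E_p|\Delta_if|.$$

A random threshold reduces a real-valued utility to this case. Put $L=\ln N$ and $J=[\frac1{N+1},\frac N{N+1}]$. We draw $p$ from the density $1/(2Lp(1-p))$ on $J$, the continuous form of the size distribution in [1]. One extra marginal contribution accounts for the rest of $[0,1]$.

**Algorithm 2: One round of SV estimation.**

```
Y ← 0 in R^N
draw θ uniformly from [0,1], and set f(S) = 1 if U(S) > θ, else 0
draw p from the density 1/(2Lp(1−p)) on J
run a search on f with parameter p
for each report ({i}, S, S'):  Y_i ← Y_i + L·Δ_i f(S)
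draw p' uniformly from [0,1] \ J, j uniformly from I, and R ~ μ_p'
Y_j ← Y_j + (2N/(N+1))·Δ_j U(R)
return Y
```

The two sets in a report differ only in user $i$, so $\Delta_if(S)$ needs no further evaluation.

**Theorem 3.** *For every $U:2^I\to[0,1]$, Algorithm 2 makes at most $5+6V$ evaluations in expectation. For every user $i$,*
$$\mathbb EY_i=s_i,\qquad \operatorname{Var}(Y_i)\le\lceil\log_2N\rceil\,\ln N\cdot a_i .$$

For example, take $N=10^6$ and $V\le2$. A round costs at most 17 evaluations on average. The mean of 277 rounds meets the variance bound $a_i$ of a permutation pass, with about 4,700 evaluations in place of a million.

To respect a hard budget $T$, let $K$ be the least odd integer with $K\ge32\ln(2/\delta)$, and run $K$ independent batches. Each batch runs rounds until it would exceed $T/K$ evaluations. It returns the average of its completed rounds, or zero if there are none. Let $\hat s$ be the coordinatewise median of the batches.

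**Theorem 4.** *For every $U:2^I\to[0,1]$ and every fixed $G\subseteq I$, with probability at least $1-\delta$,*
$$\sum_{i\in G}(\hat s_i-s_i)^2\le O\!\left(\frac{(1+V)\log^2N\,\log(2/\delta)}{T}\right)\sum_{i\in G}a_i .$$
*In particular:*

1. *$T=O(v^2\epsilon^{-2}\log^2N\log(2/\delta))$ gives an $(\epsilon,\delta)$-approximation.*
2. *$T=O(N\epsilon^{-2}\log^2N\log(2/\delta))$ gives $\|\hat s-s\|_1\le\epsilon v$ with probability $1-\delta$.*
3. *Run with confidence parameter $\delta/N$, a budget $T=O(N\epsilon^{-2}\log^2N\log(2N/\delta))$ gives $|\hat s_i-s_i|\le\epsilon\sqrt{a_iv/N}$ for all $i$ at once, with probability $1-\delta$.*

The budgets in parts 2 and 3 do not depend on the utility. In part 3, each user's error is at most $\epsilon$ times the larger of $a_i$ and $v/N$.

### 4.3 Optimal Dependence on the Number of Users

One logarithm can be saved when a bound $v$ is known. We hash the users into $O(v^2/\epsilon^2)$ buckets and use the buckets as leaves. We then keep a random fraction of the reports and resolve each to one user by binary search. The estimate is slightly biased.

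**Theorem 5.** *Given $v$, an $(\epsilon,\delta)$-approximation can be computed for every utility with $V\le v$ using*
$$O\!\left(\frac{v^2}{\epsilon^2}\Big(\log N+\log^2\frac{2v}\epsilon\Big)\log\frac2\delta\right)$$
*evaluations.*

### 4.4 Lower Bounds

**Theorem 6.** *There are constants $c,N_0>0$ with the following property. Let $N\ge N_0$, $1\le v\le\sqrt N$ and $2^{-c\sqrt N}\le\epsilon\le c$. Suppose a randomized adaptive algorithm makes at most $T$ evaluations and succeeds with probability at least $2/3$ on every utility with $V\le v$.*

*(a) If success means $\|\hat s-s\|_1\le\epsilon v$, then $T\ge cN/\epsilon^2$.*

*(b) If success means $\|\hat s-s\|_2\le\epsilon$, then $T\ge c\,v^2\epsilon^{-2}\log(2+N\epsilon^2/v^2)$.*

So in this range, parts 1 and 2 of Theorem 4 are optimal up to $O(\log^2N)$ at constant confidence. When $\log N\ge\log^2(v^2/\epsilon^2)$, Theorems 5 and 6 match up to a constant, and the complexity is $\Theta(v^2\epsilon^{-2}\log N)$. For $v\ge\sqrt N$, the case $v=\sqrt N$ of part (b) shows that the $O(N/\epsilon^2)$ bound of [5] is optimal.

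The gain over earlier estimators is not an artifact of their analysis. Call an estimator *oblivious linear* if it returns $\sum_tU(S_t)\,b_t$, where the sets $S_t$ and vectors $b_t$ are drawn jointly without looking at $U$. This class includes permutation sampling, the group testing estimator in the form of [7], KernelSHAP [8], Leverage SHAP [9], and the unbiased estimator of [5].

**Theorem 7.** *Let $N$ be sufficiently large and $N\le T\le2^{\sqrt N}$. For every oblivious linear estimator making at most $T$ evaluations in expectation, there is a utility with $V=O(\log(2T/N))$ on which $\mathbb E\|\hat s-s\|_2^2=\Omega(N/T)$.*

On that utility, averaging rounds of Algorithm 2 at the same expected cost gives mean squared error $O(\log^2N\log^2(2T/N)/T)$. For polynomial budgets this is smaller by a factor $\Omega(N/\log^4N)$.

### 4.5 Learning Algorithms with Small Variation

Let $\beta_t$ be the mean absolute change in utility when a random point is removed from a random training set of size $t$. By (2), $V=\sum_t\beta_t$. Thus $V$ measures leave-one-out stability on average.

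**Proposition 8.**

1. *If $U$ is monotone, then $V\le1$. If $U$ is submodular, monotone or not, then $V\le2$.*
2. *If $\beta_t\le C_{\rm stab}/t$ for $t\ge2$, as under the uniform stability assumed in [1], then $V\le1+C_{\rm stab}\ln N$.*
3. *Let $U$ be an average over test points of prediction scores in $[0,1]$. Suppose that for each test point and training set, at most $m$ training points change the prediction when removed individually. Then $V\le m(1+\ln N)$.*

*Part 3 covers $m$-nearest-neighbor rules with fixed tie-breaking. It also covers the hard-margin linear SVM through the origin on separable data in $\mathbb R^m$.*

Monotone and uniformly stable utilities can also be treated by special methods, namely binary search and stratified sampling. Part 3 shows the new range: changes that are rare, large and of either sign.

## 5 Conclusion

The black-box cost of data valuation is determined by the variation of the learning curve. Whenever that variation is polylogarithmic, a nearly linear number of trainings gives accurate payments, and this is optimal up to logarithmic factors.

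Two limitations remain. A gap of up to $\log^2N$ separates our bounds for $\ell_1$ error and for very small $\ell_2$ error. Also, independent retraining noise of size $\sigma$ makes $V$ of order at least $\sigma N$. The method therefore helps most when training is deterministic or reproducible, and extending it to noisy training is open.

## A Proof of Lemma 1

The proofs of Lemmas 1 and 2 apply to any binary tree of depth $d$ whose leaves partition $I$. Appendix E uses this.

We prove a more general claim. Let $B$ be an internal block. Let $\mu$ be $\mu_p$, possibly conditioned on the memberships outside $B$, and consider only sets in its support. For every block $C$ below $B$,
$$\mu(x)P_C(x,y)=\mu(y)P_C(y,x). \tag{3}$$
Consider a random collection of calls in which Split$(x,B)$ occurs $n(x)\mu(x)$ times in expectation. Call it *$\lambda$-balanced* if $n(x)+n(y)=\lambda$ whenever $x,y$ agree outside $B$ and $f(x)\ne f(y)$.

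**Claim.** For a $\lambda$-balanced collection, every block $C$ strictly below $B$, and all $x,y$ with $f(x)\neq f(y)$,
$$\mathbb E[\text{number of tests of }C\text{ comparing }x\text{ and }y]=\lambda\,\mu(x)P_C(x,y). \tag{4}$$

First let $C$ be a child of $B$. If $x$ and $y$ differ outside $C$, both sides vanish. Otherwise, by (3), the left side is
$$n(x)\mu(x)P_C(x,y)+n(y)\mu(y)P_C(y,x)=\lambda\,\mu(x)P_C(x,y).$$

Now suppose this child $C$ is internal, and put
$$h_C(x)=\sum_{y:\,f(y)\ne f(x)}P_C(x,y).$$
Each positive test of $C$ involving $x$ creates exactly one call Split$(x,C)$. Summing (4) over $y$ shows that this call occurs $\lambda h_C(x)\mu(x)$ times in expectation.

If $x,y$ agree outside $C$, then $P_C(x,\cdot)=P_C(y,\cdot)$. If also $f(x)\neq f(y)$, it follows that $h_C(x)+h_C(y)=1$. So the calls on $C$ are again $\lambda$-balanced, and the claim follows by induction down the tree.

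A search has $B=I$, $n\equiv1$ and $\lambda=2$, which gives the lemma. ∎

## B Proof of Lemma 2

Fix a leaf $F$. For an internal block $C$ above $F$, let $m_C(x)$ be the expected number of reports at $F$ produced by Split$(x,C)$.

**An averaged bound.** Fix $x$ and write $h=h_C(x)$. Apply the claim of Appendix A, started at block $C$, with $\mu=P_C(x,\cdot)$ and $n(y)=\mathbf 1[f(y)\ne f(x)]$. This collection is 1-balanced, so
$$\sum_{y:\,f(y)\ne f(x)}P_C(x,y)\,m_C(y)=\sum_{f(y)=1,\ f(y')=0}\mu(y)P_F(y,y')\le h(1-h). \tag{5}$$
For the inequality, the middle sum is the $\mu$-average of the conditional variance of $f$ given the memberships outside $F$. This is at most $\operatorname{Var}_\mu(f)=h(1-h)$.

**A pointwise bound.** We show that $m_B(x)\le1$ for all $x$, by induction upward from $F$. Let $C$ be the child of $B$ on the path to $F$. If $C=F$, the call makes at most one report at $F$. Otherwise, with $h=h_C(x)$, inequality (5) gives
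$$m_B(x)=\sum_{y:\,f(y)\ne f(x)}P_C(x,y)\big(m_C(x)+m_C(y)\big)\le h+h(1-h)\le1.$$

**Second moment.** Each call on a block above $F$ makes exactly one test of the next block on the path to $F$. Hence two distinct reports at $F$ have a last common ancestral test, at an internal non-root block $C$. They descend from the two different calls Split$(x,C)$ and Split$(y,C)$ that this test created.

Given the test, these two calls are independent. The expected number of ordered pairs of reports that separate at this test is therefore
$$2m_C(x)m_C(y)\le m_C(x)+m_C(y).$$
Sum over the positive tests of $C$ and take expectations. The right side becomes $\mathbb EZ$, because each report descends from exactly one call on $C$. There are at most $d-1$ choices of $C$, so $\mathbb E[Z(Z-1)]\le(d-1)\mathbb EZ$.

**Cost.** The search makes one initial evaluation and two per call. Besides the root call, there are two calls per positive test of an internal block. By Lemma 1 the expected cost is $3+4\sum_C\kappa(C)$, summed over internal non-root blocks.

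A fresh test of $C$ can be performed by redrawing one user at a time. Each step is then a fresh test of one user, so a union bound gives
$$\kappa(C)\le\sum_{i\in C}\kappa(\{i\}),\qquad\kappa(\{i\})=2p(1-p)\,\mathbb E_p|\Delta_if|. \tag{6}$$
Each user lies in at most $d-1$ internal non-root blocks, which proves the cost bound. ∎

## C Proof of Theorem 3

The density of $p$ is normalized, since $\int_Jdp/(p(1-p))=2\ln N$. For every $S$,
$$\mathbb E_\theta[\Delta_if(S)]=\Delta_iU(S),\qquad\mathbb E_\theta|\Delta_if(S)|=|\Delta_iU(S)|. \tag{7}$$
Write $Y=Y'+Y''$, where $Y'$ comes from the search and $Y''$ from the last update. These two vectors are independent.

Let $Z_i$ be the number of reports at $\{i\}$. Given $p$ and $\theta$, Lemma 1 shows that
$$\mathbb E[Y'_i\mid p,\theta]=2Lp(1-p)\,\mathbb E_p[\Delta_if],\qquad \mathbb E[Z_i\mid p,\theta]=2p(1-p)\,\mathbb E_p|\Delta_if|.$$
Average over $p$ and $\theta$. Using (7), $|Y_i'|\le LZ_i$ and Lemma 2, we get
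$$\mathbb EY_i'=\int_J\mathbb E_p[\Delta_iU]\,dp,\qquad \mathbb E(Y_i')^2\le L^2d\,\mathbb EZ_i=Ld\int_J\mathbb E_p|\Delta_iU|\,dp.$$

The set $J^c=[0,1]\setminus J$ has length $2/(N+1)$, and $|\Delta_iU|\le1$. Therefore
$$\mathbb EY_i''=\int_{J^c}\mathbb E_p[\Delta_iU]\,dp,\qquad\mathbb E(Y_i'')^2\le2\int_{J^c}\mathbb E_p|\Delta_iU|\,dp.$$
Since $Ld\ge2$ for $N\ge3$, formula (1) gives $\mathbb EY_i=s_i$ and $\operatorname{Var}(Y_i)\le Ld\,a_i$.

Averaging the cost bound of Lemma 2 over $p$ and $\theta$ gives at most $3+4(d-1)V/L\le3+4V/\ln2\le3+6V$ evaluations. The last update adds two. ∎

## D Proof of Theorem 4

Write $\|z\|_G^2=\sum_{i\in G}z_i^2$ and $\Sigma=Ld\sum_{i\in G}a_i$. Set
$$x=\frac{T}{16K(5+6V)},\qquad m=\max\{1,\lfloor x\rfloor\}.$$
Then $m\ge x/2$. Extend one batch to an infinite sequence of independent rounds, and let $\bar Y_n$ be the mean of the first $n$. These means form a reverse martingale. Doob's maximal inequality and Theorem 3 give, with probability at least $15/16$,
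$$\sup_{n\ge m}\|\bar Y_n-s\|_G^2\le16\Sigma/m\le32\Sigma/x .$$

If $x\ge1$, Markov's inequality shows that the batch completes at least $m$ rounds with probability at least $15/16$. If $x<1$, then $m=1$, and the only other possible output is zero. Its squared error is $\|s\|_G^2\le\Sigma\le32\Sigma/x$. In both cases, with probability at least $7/8$, the batch has squared error at most $32\Sigma/x$. Call such a batch *good*.

By Hoeffding's inequality, at least $3K/4$ batches are good, except with probability $e^{-K/32}\le\delta$. In each coordinate, at least $K/2$ batches have an absolute error at least that of the median, and at least $K/4$ of these are good. Summing squared errors over the good batches and over $i\in G$ gives
$$\frac K4\|\hat s-s\|_G^2\le K\cdot\frac{32\Sigma}x .$$
This is the stated bound.

Part 1 is the case $G=I$. Part 2 follows from $\|z\|_1\le\sqrt N\|z\|_2$. Part 3 follows from the cases $G=\{i\}$ and a union bound. ∎

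## E Proof of Theorem 5

**Algorithm.** Let $k=v^2/\epsilon^2$, and let $M$ be the least power of two with $M\ge512k$. In this appendix, $d=\log_2M$, $L=\ln M$ and $J=[\frac1{M+1},\frac M{M+1}]$.

Assign the users independently and uniformly to $M$ buckets. Use the buckets as the leaves of a complete binary tree. A round draws $\theta$ and $p$ as in Algorithm 2 and runs a search. It keeps each report independently with probability $1/d$.

For a kept report at bucket $C$, order its two sets uniformly at random as $(x,y)$. Consider the path from $x$ to $y$ that updates the users of $C$ in increasing order. Binary search, with at most $\lceil\log_2N\rceil$ evaluations, finds a step at which $f$ changes. If that step updates user $j$ at a set $S$, put $\zeta(x,y)=\Delta_jf(S)\,e_j$. The round returns $Y$, the sum of $Ld\,\zeta(x,y)$ over the kept reports.

**Second moment and cost.** Fix the buckets and write $a(C)=\sum_{j\in C}a_j$. Let $Z_C$ and $X_C$ count all reports and kept reports at $C$. Lemma 1, (6) and (7) give $\mathbb EZ_C\le a(C)/L$. Lemma 2 gives
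$$\mathbb EX_C^2=\frac{\mathbb EZ_C}d+\frac{\mathbb E[Z_C(Z_C-1)]}{d^2}\le\frac{2a(C)}{Ld}.$$
Hence $\mathbb E\|Y\|_2^2\le L^2d^2\sum_C\mathbb EX_C^2\le2LdV$. The expected cost of a round is at most $3+6V+V\lceil\log_2N\rceil/(Ld)$.

**Bias.** Set $\zeta(x,y)=0$ when $f(x)=f(y)$. By Lemma 1, the restriction of $\mathbb EY$ to $C$ is $L\,\mathbb E\zeta(x,y)$. Here $(x,y)$ is a fresh test of $C$, and the expectation includes $p$ and $\theta$.

Let $\xi(x,y)$ be the sum of the vectors $\Delta_jf(S)e_j$ over *all* steps of the path at which $f$ changes. Each step is a fresh test of one user, so for $j\in C$,
$$L\,\mathbb E\xi_j=s^J_j:=\int_J\mathbb E_p[\Delta_jU]\,dp,\qquad L\,\mathbb E|\xi_j|\le a_j .$$

For a nonempty bucket $C$, let $j^*$ maximize $a_j$ over $C$, and put $t_C=a(C)-a_{j^*}$. If $f$ changes at most once on the path, then $\xi=\zeta$. If it changes $q\ge2$ times, then
$$\|\xi-\zeta\|_1\le q\le2(q-1)\le2\sum_{j\ne j^*}|\xi_j|.$$
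So the restriction of $\mathbb EY-s^J$ to $C$ has $\ell_1$ norm at most $2t_C$. Also,
$$t_C^2\le a(C)\,t_C\le\sum_{i,j\in C,\ i\ne j}a_ia_j .$$
Two users share a bucket with probability $1/M$. Hence $\|\mathbb EY-s^J\|_2^2$ is at most $4V^2/M$ on average over the buckets.

It remains to compare $s^J$ with $s$. The functions $(\mathbf 1[i\in S]-p)/\sqrt{p(1-p)}$ are orthonormal and centered under $\mu_p$. Bessel's inequality gives
$$p(1-p)\sum_i(\mathbb E_p[\Delta_iU])^2\le\operatorname{Var}_{\mu_p}(U)\le\tfrac14 .$$
Thus
$$\|s-s^J\|_2\le\int_{J^c}\frac{dp}{2\sqrt{p(1-p)}}\le\frac2{\sqrt M}.$$
The squared bias is therefore at most $16v^2/M\le\epsilon^2/32$ on average.

**Averaging.** The mean of $\lceil64Ldv/\epsilon^2\rceil$ rounds has mean squared error at most $\epsilon^2/16$. Its expected cost is $O(k(Ld+\log N))$. Stop and return zero if the cost would exceed 16 times this bound. By Markov's inequality, the error is at most $\epsilon$ with probability at least $7/8$.

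As in Appendix D, the median of $K$ independent repetitions has error at most $2\epsilon$ with probability $1-\delta$. Replacing $\epsilon$ by $\epsilon/2$ finishes the proof. ∎

## F Proof of Theorem 6

We combine majority functions with a set of address users, as in [22]. Here the hidden information is the signs of the majorities.

**Signed majorities.** Take $n$ disjoint pairs of users $(j^+,j^-)$, and put $z_j=\mathbf 1[j^+\in S]-\mathbf 1[j^-\in S]$. For $\sigma\in\{\pm1\}^n$, define
$$\operatorname{Maj}_\sigma(S)=\mathbf 1[\langle\sigma,z\rangle>0].$$
Under $\mu_p$, the sum $W=\sum_{l\ne j}\sigma_lz_l$ is a difference of two independent $\mathrm{Bin}(n-1,p)$ variables. Let $\gamma(p)=\Pr[W\in\{0,1\}]$ and $\bar\gamma=\int_0^1\gamma(p)\,dp$.

If $\sigma_j=1$, the marginal contribution of $j^+$ is the indicator of $W=\mathbf 1[j^-\in S]$. That of $j^-$ is minus the indicator of $W=1-\mathbf 1[j^+\in S]$. The roles are exchanged if $\sigma_j=-1$. Hence
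$$\mathbb E_p[\Delta_{j^+}\operatorname{Maj}_\sigma-\Delta_{j^-}\operatorname{Maj}_\sigma]=\sigma_j\gamma(p),\qquad \mathbb E_p\big[|\Delta_{j^+}\operatorname{Maj}_\sigma|+|\Delta_{j^-}\operatorname{Maj}_\sigma|\big]=\gamma(p). \tag{8}$$

By Chebyshev's inequality, the binomial puts mass at least $3/4$ on at most $3\sqrt n$ integers. Cauchy–Schwarz then gives $\gamma(p)\ge\Pr[W=0]\ge3/(16\sqrt n)$. The largest binomial probability is $O(1/\sqrt{np(1-p)})$, which is integrable in $p$. Thus, for a universal $c_0>0$,
$$\bar\gamma=\Theta(n^{-1/2}),\qquad\min_p\gamma(p)\ge c_0\bar\gamma. \tag{9}$$

**Addresses.** Take $b$ further users, with $b$ a positive multiple of 4, and call their subsets *addresses*. Give a family $\mathcal A$ of addresses the weight $\int_0^1\mu_p(\mathcal A)\gamma(p)\,dp$. Let $A$ be a positive integer with $A\le c_02^{b/2}/4$, and put $w=c_0\bar\gamma/(4A)$. We claim there are disjoint families $\mathcal A_1,\dots,\mathcal A_A$ with weights $w_\alpha\in[w,2w]$.

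Use only addresses of size between $b/4$ and $3b/4$. For uniform $p$ the size is uniform on $\{0,\dots,b\}$, so their total weight is at least $c_0\bar\gamma/2=2Aw$. Each has probability at most $(p(1-p))^{b/4}\le2^{-b/2}$, and hence weight at most $w$. Fill the families one at a time, closing each as soon as its weight reaches $w$. This proves the claim.

### Part (a)

Let $n=\lfloor N/4\rfloor$, $b=4\lfloor\sqrt N/4\rfloor$, $r=c_1v/\sqrt N$ and $A=\lfloor c_2/\epsilon^2\rfloor$, for small constants $c_1,c_2$. The range of $\epsilon$ ensures $1\le A\le c_02^{b/2}/4$, once $c$ is small and $N_0$ is large.

Draw independent uniform $\sigma^1,\dots,\sigma^A\in\{\pm1\}^n$. Let $U(S)=r\operatorname{Maj}_{\sigma^\alpha}(S)$ if the address of $S$ lies in $\mathcal A_\alpha$, and let $U(S)=0$ if it lies in no family. By (8) and (9), $V\le r(b+n\bar\gamma)\le v$ for small $c_1$. Moreover,
$$D_j:=s_{j^+}-s_{j^-}=r\sum_\alpha w_\alpha\sigma^\alpha_j .$$

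The $D_j$ are independent, with common second moment $\rho^2\ge r^2w^2A$. By (9), $n\rho=\Omega(v/\sqrt A)$. So we can choose $c_2$ such that $n\rho\ge24\epsilon v$.

Fix the random bits of the algorithm so that it fails with probability at most $1/3$ over $U$. Let $\tau$ be its transcript. Put $\hat D_j=\hat s_{j^+}-\hat s_{j^-}$, and let $u\in\{\pm1\}^n$ be the sign vector of $\hat D$. We bound $\mathbb E\langle u,D\rangle$ from both sides.

*Lower bound.* Since $\mathbb ED_j^4\le3\rho^4$, Hölder's inequality gives $R:=\mathbb E\|D\|_1\ge n\rho/\sqrt3$. Also $\operatorname{Var}\|D\|_1\le n\rho^2$, so
$$\mathbb E[\|D\|_1\mathbf 1_{\rm fail}]\le R/3+\sqrt n\,\rho .$$
On success $\langle u,D\rangle\ge\|D\|_1-2\epsilon v$, and always $\langle u,D\rangle\ge-\|D\|_1$. For large $n$ it follows that
$$\mathbb E\langle u,D\rangle\ge R/3-2\sqrt n\,\rho-2\epsilon v\ge n\rho/12. \tag{10}$$

*Upper bound.* Each answer depends on at most one $\sigma^\alpha$, whose index is determined by the query. So the tuples consistent with $\tau$ form a product set $\prod_\alpha E_\alpha$, and the $\sigma^\alpha$ are independent given $\tau$. Put $\bar\sigma^\alpha=\mathbb E[\sigma^\alpha\mid\tau]$. For $\alpha\ne\alpha'$ we get
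$$\mathbb E\langle\bar\sigma^\alpha,\bar\sigma^{\alpha'}\rangle=\mathbb E\langle\sigma^\alpha,\sigma^{\alpha'}\rangle=0 .$$

If $E\subseteq\{\pm1\}^n$ has mean $\bar\sigma$, Jensen's inequality gives the standard bound
$$e^{\|\bar\sigma\|_2^2}\le\mathbb E[e^{\langle\bar\sigma,\sigma\rangle}\mid\sigma\in E]\le e^{\|\bar\sigma\|_2^2/2}/\Pr[E].$$
Applying it to each $E_\alpha$ gives $\sum_\alpha\|\bar\sigma^\alpha\|_2^2\le2\ln(1/\Pr[\tau])$. The utility takes two values, so there are at most $2^T$ transcripts and the right side has mean at most $2T$. Therefore $\mathbb E\|\mathbb E[D\mid\tau]\|_2^2\le8r^2w^2T$, and
$$\mathbb E\langle u,D\rangle=\mathbb E\langle u,\mathbb E[D\mid\tau]\rangle\le rw\sqrt{8nT}.$$

Comparing with (10) and using $\rho\ge rw\sqrt A$ gives $T=\Omega(nA)=\Omega(N/\epsilon^2)$.

### Part (b)

Let $k=v^2/\epsilon^2$, and let $c_*$ be the constant obtained in part (a). An $\ell_2$ error of $\epsilon$ implies an $\ell_1$ error of at most $\epsilon'v$, where $\epsilon'=\sqrt{N/k}\ge\epsilon$. If $\epsilon'\le c_*$, part (a) gives $T\ge c_*k$. This suffices, because the logarithm in (b) is then bounded.

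So assume $k<N/c_*^2$. Let $n=\min\{\lfloor c_3k\rfloor,\lfloor N/2\rfloor\}$ for a small constant $c_3\le1$. Then $n=\Theta(k)$, and $n$ exceeds any desired constant once $c$ is small and $N_0$ is large.

Form $n$ disjoint groups, each of $\lfloor N/(2n)\rfloor$ disjoint pairs of users. A *word* selects one pair and one sign in each group. The alphabet thus has size $q=2\lfloor N/(2n)\rfloor\ge\max\{2,N/(2k)\}$.

The number of words within Hamming distance $n/4$ of a given word is at most $2^{0.82n}(q-1)^{n/4}$. This is at most $q^{5n/6}$ for every even $q$. A greedy choice therefore gives at least $q^{n/6}$ words at mutual distance at least $n/4$.

To each chosen word associate the utility $r\operatorname{Maj}_\sigma$ on its selected pairs and signs. By (8), each position where two words differ contributes at least $r^2\bar\gamma^2/2$ to the squared distance between their SV vectors. By (9) these vectors are $\Omega(r)$ apart.

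Choose $r$ to be a constant multiple of $\epsilon$ that makes all these distances exceed $2\epsilon$. Then $r\le1$ for small $c$. Also $V=rn\bar\gamma=O(\epsilon\sqrt n)\le v$ for small $c_3$.

With its random bits fixed, the algorithm has at most $2^T$ outputs on this family. Each output is correct for at most one word. Hence $2^T\ge\frac23q^{n/6}$, which gives $T=\Omega(k\log(2+N/k))$. ∎

## G Proof of Theorem 7

Take $n=\lfloor N/4\rfloor$ pairs and $A=\lceil2T/n\rceil$. Apply the address construction of Appendix F with $\gamma\equiv1$ and $c_0=1$. It needs $b=O(\log(2T/N))\le N/2$ users and gives weights $w_\alpha\ge w=1/(4A)$.

Draw $g^1,\dots,g^A$ independently and uniformly from $\{\pm e_1,\dots,\pm e_n\}$. Let $U(S)=(1+\langle g^\alpha,z\rangle)/2$ if the address of $S$ lies in $\mathcal A_\alpha$, and let $U(S)=0$ if it lies in no family. Then $V\le b+1$, and the vector of pair differences is $D=\sum_\alpha w_\alpha g^\alpha$.

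Condition on the sets and coefficient vectors of the estimator. Let $T_\alpha$ be the number of its sets with address in $\mathcal A_\alpha$. By linearity,
$$\hat D=D_0+\sum_\alpha M_\alpha g^\alpha,$$
for a fixed vector $D_0$ and matrices $M_\alpha$ of rank at most $T_\alpha$. The $g^\alpha$ are independent and centered, with covariance $\mathrm{Id}/n$. Restricting each matrix to its kernel gives
$$\mathbb E_g\|\hat D-D\|_2^2\ge\frac1n\sum_\alpha\|M_\alpha-w_\alpha\mathrm{Id}\|_F^2\ge\frac{w^2}n\sum_\alpha(n-T_\alpha).$$

Averaged over the estimator, this is at least $w^2(A-T/n)\ge1/(32A)$. Since $\|\hat D-D\|_2^2\le2\|\hat s-s\|_2^2$, some utility in the family has mean squared error at least $1/(64A)=\Omega(N/T)$. ∎

## H Proof of Proposition 8

**Part 1.** For monotone $U$ the sum in (2) telescopes, so $V\le1$.

For submodular $U$, fix an order and let $P$ be the set of users with positive increments. Adding only these users, in the same order, cannot decrease their increments. So the positive increments sum to at most $U(P)-U(\emptyset)\le1$. All increments sum to $U(I)-U(\emptyset)$, so the negative ones have total magnitude at most $U(P)-U(I)\le1$.

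**Part 2.** Use $\beta_1\le1$ and $\sum_{t=2}^N1/t\le\ln N$.

**Part 3.** Fix a test point and a training set of size $t$. A random removal changes the score with probability at most $m/t$, and by at most one. Hence $\beta_t\le m/t$, and summing over $t$ gives the bound.

For a nearest-neighbor rule, only the removal of one of the $m$ neighbors can change the prediction.

For the SVM, the weight vector is the unique minimizer of $\|w\|_2^2$ subject to $y_i\langle w,x_i\rangle\ge1$. By the KKT conditions it is a nonnegative combination of the active vectors $y_ix_i$. By Carathéodory's theorem for cones, $m$ of these suffice. Removing any other point preserves the KKT conditions, and hence the minimizer. ∎
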